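# Sequential formulas for the subdifferential of integral sums of convex functions without separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the subdifferential of an integral sum of convex functions by integrals of subgradients at nearby points, without qualification condition and without separability of the Banach space. As in the separable theory, the integrand is assumed to have an integrable affine minorant. A formula with nets is proved in every Banach space for *countably normal* integrands, a class which contains all normal integrands on separable spaces. For arbitrary normal convex integrands the formula is proved in weakly compactly generated spaces, with norm convergent sequences in reflexive ones, under a condition on the measure which is necessary and holds for all Radon measures. The nearby points can be made to converge uniformly, with an $L^1\times L^\infty$ product estimate and no singular functional.

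*2020 Mathematics Subject Classification.* 49J52, 28B20, 46B26, 46N10.

*Key words and phrases.* Normal integrand, subdifferential, integral sum, separable reduction, lifting, weakly compactly generated space.

## 1. Introduction

We study the subdifferential of the integral sum

$$I_f(x)=\int_T f(t,x)\,d\mu(t),\tag{1.1}$$

where $(T,\mathcal T,\mu)$ is a complete probability space, $X$ is a real Banach space, not necessarily separable, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ is a normal convex integrand.

For separable $X$, and under a qualification condition of continuity type, Ioffe and Levin [18] proved that

$$\partial I_f(\bar x)=\int_T\partial f_t(\bar x)\,d\mu(t)+N(\operatorname{dom}I_f,\bar x).\tag{1.2}$$

In general the right-hand side is too small, and subgradients at nearby points are needed. For finite sums such formulas go back to Attouch, Baillon and Théra [3] and Thibault [26]. For integral sums the standard hypothesis is that, for a.e. $t$ and all $x$,

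$$f(t,x)\ge\langle a^*(t),x\rangle+\alpha(t),\qquad a^*\in L^q_{w^*}(T,X^*),\quad \alpha\in L^1(T,\mathbb R).\tag{1.3}$$

Let $1/p+1/q=1$. For separable $X$ and $p<\infty$, Ioffe [17] showed that each $\bar x^*\in\partial I_f(\bar x)$ has a representation

$$\bar x^*=\lim_i\int_Tu_i^*(t)\,d\mu(t),\qquad u_i^*(t)\in\partial f_t(u_i(t))\ \text{a.e.},\qquad \|u_i-\bar x\|_p\to0.\tag{1.4}$$

This is the weak-star limit of a net, and the norm limit of a sequence when $X$ is reflexive. Lopez and Thibault [22] deduced (1.4) from a sequential chain rule, which also gives points $x_i\to\bar x$ with

$$\|u_i^*\|_q\,\|u_i-x_i\|_p\to0.\tag{1.5}$$

They treated $p=\infty$ as well, but there the $u_i^*$ lie in $(L^\infty(T,X))^*$ and may have singular parts. For spaces with separable dual, Correa, Hantoute and Pérez-Aros [7, Theorem 3.5, Corollary 3.8] removed the singular parts. In place of (1.5) they obtained the weaker property $\int_T\|u_i^*(t)\|\,\|u_i(t)-x_i\|\,d\mu(t)\to0$. Hantoute and Jourani [16] gave further formulas in Suslin spaces, with subgradients at nearby points in separable Banach spaces.

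Less is known without separability. Series on Asplund spaces are covered by [7, Corollary 3.7]. The formulas of [8] hold in locally convex spaces, but use $\varepsilon$-subgradients of restrictions of $f_t$ to finite dimensional sets. Conjugates and subdifferentials of integral functionals on spaces of mappings with nonseparable range were studied by Ruf [25] and by Garrido, Pérez-Aros and Vilches [14]. For measurable selections in nonseparable spaces, see [5].

Assuming (1.3), we prove (1.4) together with (1.5), for every $p\in[1,\infty]$ and without singular parts, in the following situations.

- **$X$ is any Banach space and $f$ is countably normal** (Theorem 4.1). Every normal integrand on a separable space is countably normal. So is $f$ whenever $T$ is a separable metric space with measurable open sets and each $f(\cdot,x)$ is upper semicontinuous.
- **$X$ is weakly compactly generated and $f$ is any normal convex integrand**, provided that measurable mappings $T\to X$ are a.e. separably valued (Theorem 5.1). This proviso holds for every Radon measure. If $X$ is reflexive, we obtain norm convergent sequences.

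Each statement contains the separable case, and with it Theorems 4.2 and 5.2 of [22] in their net form. The second also contains the sequential Theorems 3.2 and 5.2 of [22] and Corollary 3.8 of [7]. To our knowledge, (1.5) for $p=\infty$ with integrable $u_i^*$ is new even for separable $X$.

Section 3 treats separable spaces by a penalization related to the robust infima of [7]. Sections 4 and 5 show how to extend subgradients measurably from a suitable separable subspace to $X$. The first uses a lifting, a device known from selection theory [15, 19]. The second uses a projection built in the manner of Amir and Lindenstrauss [2]. Section 6 shows that the proviso on the measure is necessary, that normality alone is insufficient in general Banach spaces, and that sequences require reflexivity.

## 2. Preliminaries

Throughout, $\mu$ is a complete probability measure, $p\in[1,\infty]$, and $q$ is the conjugate exponent. Open balls are written $B(x,r)$. The space $L^p(T,X)$ is the Bochner space, so its elements are a.e. separably valued. Points of $X$ are identified with constant mappings.

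We write $u^*\in L^q_{w^*}(T,X^*)$ if $\langle u^*(\cdot),x\rangle$ is measurable for each $x\in X$ and $\|u^*(\cdot)\|\in L^q(T,\mathbb R)$. We then put $\langle u^*,u\rangle=\int_T\langle u^*(t),u(t)\rangle\,d\mu(t)$ for $u\in L^p(T,X)$, and denote by $\int_Tu^*d\mu$ the functional $x\mapsto\langle u^*,x\rangle$. For separable $X$ and $p<\infty$, this pairing represents the dual of $L^p(T,X)$ isometrically [19].

We use the definition of [22]. The function $f$ is a *normal convex integrand* if each $f_t:=f(t,\cdot)$ is proper, convex and lower semicontinuous (lsc), and if, for $F(t):=\operatorname{epi}f_t$,

$$F^{-1}(U):=\{t:F(t)\cap U\ne\emptyset\}\in\mathcal T\quad\text{for every open }U\subset X\times\mathbb R.$$

Then $t\mapsto\inf_Vf_t$ is measurable for each open $V\subset X$. If $Y$ is a closed subspace with a dense sequence $(y_j)$, then

$$f(t,y)=\sup\Big\{\inf_{B(y_j,1/n)}f_t:\ j,n\in\mathbb N,\ \|y-y_j\|<1/n\Big\}\qquad(y\in Y).$$

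So $f$ is $\mathcal T\otimes\mathcal B(Y)$-measurable on $T\times Y$. For separable spaces and complete measures, joint measurability of an lsc integrand is equivalent to normality [6, Theorem III.30]. Thus, if $Y$ contains a point of $\operatorname{dom}I_f$ and (1.3) holds, the restriction of $f$ to $Y$ is a normal convex integrand satisfying (1.3), after a change on a null set of $t$. We put

$$\mathfrak I(u):=\int_Tf(t,u(t))\,d\mu(t).$$

**Definition 2.1.** The integrand $f$ is *countably normal* if there are a countable family $\mathcal E\subset\mathcal T$ and a null set $N$ with the following property: for each open $U\subset X\times\mathbb R$ and each $t\in F^{-1}(U)\setminus N$, some $E\in\mathcal E$ satisfies $t\in E\subset F^{-1}(U)$.

This implies $F^{-1}(U)\in\mathcal T$, since $\mu$ is complete. Here are the main examples.

1. If $X$ is separable, every normal integrand is countably normal. Take the sets $F^{-1}(U)$ with $U$ in a countable base.
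2. If $T$ is countable with measurable points, take the singletons.
3. Let $T$ be a separable metric space with measurable open sets. Suppose that measurable sets $T_1,T_2,\dots$ cover almost all of $T$ and that each $F^{-1}(U)\cap T_j$ is open in $T_j$. This is a property of Lusin type, in the spirit of [14]. Take the traces on the $T_j$ of a countable base of $T$. This applies when all the functions $f(\cdot,x)$ are upper semicontinuous on each $T_j$, because $F^{-1}(U)=\bigcup_{(x,r)\in U}\{t:f(t,x)<r\}$.

For general normal integrands we shall need a condition on the pair $(\mu,X)$.

**(S)** *Every $w:T\to X$ such that $w^{-1}(V)\in\mathcal T$ for all open $V\subset X$ is a.e. separably valued.*

Condition (S) holds for every $X$ if $\mu$ is a Radon measure [13]. It holds for every $\mu$ if the density character of $X$ is measure-free [23], that is, carries no probability measure defined on all subsets and vanishing on points. The cardinals $\aleph_0$ and $\aleph_1$ are measure-free.

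We recall Rockafellar's formula [24], [6, Theorem VII.7].

**Theorem 2.2.** *Let $X$ be separable, let $f$ be a normal convex integrand, and let $\mathfrak I$ be finite at some point of $L^p(T,X)$. Then, for $v^*\in L^q_{w^*}(T,X^*)$,*

$$\sup_{u\in L^p(T,X)}\big[\langle v^*,u\rangle-\mathfrak I(u)\big]=\int_Tf^*(t,v^*(t))\,d\mu(t).$$

It gives an integral form of the Brøndsted–Rockafellar theorem which remains within $L^1_{w^*}(T,X^*)$ when $p=\infty$. Pointwise uses of that theorem also appear in [9].

**Lemma 2.3.** *Let $X$ be separable, $f$ a normal convex integrand, $w\in L^p(T,X)$ with $\mathfrak I(w)$ finite, and $v^*\in L^q_{w^*}(T,X^*)$. Suppose that*

$$\mathfrak I(w)-\langle v^*,w\rangle<\inf_{u\in L^p(T,X)}\big[\mathfrak I(u)-\langle v^*,u\rangle\big]+\varepsilon.$$

*Then there are $u\in L^p(T,X)$ and $u^*\in L^q_{w^*}(T,X^*)$ with $u^*(t)\in\partial f_t(u(t))$ a.e., $\|u-w\|_p\le\sqrt\varepsilon$ and $\|u^*-v^*\|_q\le\sqrt\varepsilon$.*

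*Proof.* By Theorem 2.2, the nonnegative function $f(t,w(t))+f^*(t,v^*(t))-\langle v^*(t),w(t)\rangle$ has integral less than $\varepsilon$. Add a positive constant to obtain a function $\gamma>0$ with integral $\varepsilon$. Then $v^*(t)$ is a $\gamma(t)$-subgradient of $f_t$ at $w(t)$. By [4], for a.e. $t$ there is $(x,x^*)$ with

$$f(t,x)+f^*(t,x^*)\le\langle x^*,x\rangle,\qquad\|x-w(t)\|\le\sqrt\varepsilon\Big(\frac{\gamma(t)}\varepsilon\Big)^{1/p},\qquad\|x^*-v^*(t)\|\le\sqrt\varepsilon\Big(\frac{\gamma(t)}\varepsilon\Big)^{1/q}.$$

Give $X^*$ the weak-star topology, so that $X\times X^*$ is a Suslin space. A Castaing representation of $F$ shows that $f^*$ is jointly measurable. The pairing and the two norms above are jointly measurable because $X$ is separable. So these inequalities define a multifunction with measurable graph. By [6, Theorem III.22] it has a measurable selection $(u,u^*)$, and this selection has the required properties. $\square$

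## 3. The separable case, $p=\infty$ included

The following theorem fixes the form of all our formulas.

**Theorem 3.1.** *Let $X$ be a separable Banach space, $p\in[1,\infty]$, $f$ a normal convex integrand satisfying (1.3), and $\bar x\in\operatorname{dom}I_f$. Then $\bar x^*\in\partial I_f(\bar x)$ if and only if there are nets $(u_i)$ in $L^p(T,X)$, $(u_i^*)$ in $L^q_{w^*}(T,X^*)$ and $(x_i)$ in $X$ such that*

(a) *$u_i^*(t)\in\partial f_t(u_i(t))$ a.e.;*

(b) *$\int_Tu_i^*\,d\mu\to\bar x^*$ in the weak-star topology;*

(c) *$\|u_i-\bar x\|_p\to0$ and $\int_T|f(t,u_i(t))-f(t,\bar x)|\,d\mu(t)\to0$;*

(d) *$\int_T|\langle u_i^*(t),u_i(t)-\bar x\rangle|\,d\mu(t)\to0$;*

(e) *$\|x_i-\bar x\|\to0$ and $\|u_i^*\|_q\,\|u_i-x_i\|_p\to0$.*

*Further, the convergence in* (b) *can be taken uniform on weakly compact subsets of $X$.*

Call a triple $(u,u^*,x)$ *$\eta$-admissible* if it satisfies (a) and the five quantities in (c), (d), (e) are at most $\eta$. The necessity part of the theorem amounts to the following assertion.

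**(A)** *For each weakly compact $K\subset X$ and each $\eta>0$, there is an $\eta$-admissible triple with $|\langle\int_Tu^*d\mu-\bar x^*,h\rangle|\le\eta$ for all $h\in K$.*

We first need a lemma on penalizations. Its second equality is what will eliminate the singular functionals.

**Lemma 3.2.** *Let $X$ be separable and let $f$ be a normal convex integrand with $f(t,0)=0$ and $f(t,\cdot)\ge-\beta(t)$, where $0\le\beta\in L^1(T,\mathbb R)$. For $s\in[1,\infty]$ and $r>0$ put*

$$\Phi_{s,r}(x):=\inf_{u\in L^s(T,X)}\big[\mathfrak I(u)+r\|u-x\|_s\big].$$

*These functions are finite, convex and $r$-Lipschitz on $X$, and nondecreasing in $s$ and $r$. Moreover,*

$$\sup_{r>0}\Phi_{s,r}=I_f,\qquad\sup_{s<\infty}\Phi_{s,r}=\Phi_{\infty,r}.$$

*Proof.* Put $b=\int_T\beta\,d\mu$. We have $-b\le\Phi_{s,r}(x)\le\min\{r\|x\|,I_f(x)\}$, and the first assertions are immediate.

Suppose that $\Phi_{s,n}(x)<c$ for all $n\in\mathbb N$. Choose $u_n$ with $\mathfrak I(u_n)+n\|u_n-x\|_s<c$. Then $\|u_n-x\|_s\le(c+b)/n$, so a subsequence tends to $x$ a.e. Fatou's lemma gives $I_f(x)\le c$. This proves the first equality.

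Suppose now that $\Phi_{n,r}(x)<c$ for all $n\in\mathbb N$. Choose $u_n$ with $\mathfrak I(u_n)+r\rho_n<c$, where $\rho_n=\|u_n-x\|_n$. Along a subsequence, $\rho_n\to\rho<\infty$. Fix $\varepsilon>0$ and set

$$A_n=\{t:\|u_n(t)-x\|<\rho+\varepsilon\},\qquad h(t)=\inf_{B(x,\rho+\varepsilon)}f_t.$$

Then $\mu(T\setminus A_n)\le(\rho_n/(\rho+\varepsilon))^n\to0$. Since $f+\beta\ge0$,

$$\int_{A_n}(h+\beta)\,d\mu\le\mathfrak I(u_n)+b\le c-r\rho_n+b.$$

Fatou's lemma gives $\int_Th\,d\mu\le c-r\rho$. By measurable selection there is $u$ with $\|u(t)-x\|<\rho+\varepsilon$ and $f(t,u(t))\le h(t)+\varepsilon$ a.e. Hence $\Phi_{\infty,r}(x)\le c+(1+r)\varepsilon$, and the second equality follows. $\square$

*Proof of Theorem 3.1.* Suppose that (a)–(d) hold. For $x\in\operatorname{dom}I_f$, integration of the subgradient inequality gives

$$\Big\langle\int_Tu_i^*d\mu,x-\bar x\Big\rangle-\langle u_i^*,u_i-\bar x\rangle\le I_f(x)-\mathfrak I(u_i).$$

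In the limit we obtain $\bar x^*\in\partial I_f(\bar x)$. This implication is valid in any Banach space.

Conversely, let $\bar x^*\in\partial I_f(\bar x)$. We prove (A).

*Step 1: normalization.* Replace $f$ by $f(t,\bar x+x)-f(t,\bar x)-\langle a^*(t),x\rangle$, and $\bar x^*$ by $\bar x^*-\int_Ta^*d\mu$. If $(u,u^*,x)$ is $\eta$-admissible at $0$ for the new integrand, then $(\bar x+u,u^*+a^*,\bar x+x)$ is $(1+2\|a^*\|_q)\eta$-admissible for the original one. So we may assume that $\bar x=0$ and that Lemma 3.2 applies.

By Krein's theorem and scaling, we may take $K$ nonempty, absolutely convex and contained in the closed unit ball. Its gauge $|\cdot|$ is weakly lsc, and $\|x\|\le|x|\le1$ on $K$. Fix $\kappa\in\,]0,1/4]$.

*Step 2: penalization.* For an increasing sequence of weakly lsc functions on $K$, the infima converge to the infimum of the limit function. Since $\inf_K(I_f-\bar x^*)=0$, Lemma 3.2 provides $R\ge1$ such that

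$$\mathfrak I(u)+R\|u-x\|_p-\langle\bar x^*,x\rangle\ge-\kappa^2\qquad(u\in L^p(T,X),\ x\in K).\tag{3.1}$$

Put

$$\theta(x)=\kappa|x|-\langle\bar x^*,x\rangle,\qquad m_s=\inf_K(\Phi_{s,2R}+\theta),\qquad\delta=\frac{\kappa^4}{3R^2}.$$

Choose $w\in L^p(T,X)$ and $x_0\in K$ with

$$\mathfrak I(w)+2R\|w-x_0\|_p+\theta(x_0)\le m_p+\delta.\tag{3.2}$$

As $m_p\le0$ and $\delta\le\kappa^2$, subtraction of (3.1) yields

$$R\|w-x_0\|_p+\kappa|x_0|\le2\kappa^2.\tag{3.3}$$

In particular $|x_0|\le2\kappa\le1/2$.

*Step 3: a multiplier.* If $p<\infty$, put $s=p$. If $p=\infty$, the second equality in Lemma 3.2 and the compactness argument of Step 2 give a finite $s$ with $m_s\ge m_\infty-\delta$. In $L^s(T,X)\times\mathbb R$, the convex set

$$\{(x-u,c):x\in K,\ u\in L^s(T,X),\ c\ge\mathfrak I(u)+\theta(x)\}$$

does not meet the open convex set $\{(v,c):c<m_s-2R\|v\|_s\}$. The latter projects onto all of $L^s(T,X)$, so a separating hyperplane is not vertical. Let $s'$ be conjugate to $s$. We obtain $v^*\in L^{s'}_{w^*}(T,X^*)$ with $\|v^*\|_q\le\|v^*\|_{s'}\le2R$ and

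$$\mathfrak I(u)+\langle v^*,x-u\rangle+\theta(x)\ge m_p-\delta\qquad(u\in L^p(T,X),\ x\in K).\tag{3.4}$$

By (3.2) and Hölder's inequality, the left-hand side is at most $m_p+\delta$ at $(w,x_0)$. Taking $x=x_0$ in (3.4), we get

$$\mathfrak I(w)-\langle v^*,w\rangle\le\mathfrak I(u)-\langle v^*,u\rangle+2\delta\qquad(u\in L^p(T,X)).\tag{3.5}$$

For $h\in K$ the point $x_0-h/2$ belongs to $K$. Taking it as $x$ in (3.4), with $u=w$, we get

$$\Big\langle\int_Tv^*d\mu-\bar x^*,h\Big\rangle\le\kappa+4\delta\le2\kappa.\tag{3.6}$$

*Step 4: exact subgradients.* By (3.5), Lemma 2.3 applies with $\varepsilon=3\delta$. It gives $(u,u^*)$ satisfying (a), with $\|u-w\|_p$ and $\|u^*-v^*\|_q$ at most $\kappa^2/R$. From (3.3) and (3.6) we deduce $\|u-x_0\|_p\le3\kappa^2/R$, $\|u^*\|_q\le3R$, and

$$\|u^*\|_q\|u-x_0\|_p\le9\kappa^2,\qquad\|x_0\|\le2\kappa,\qquad\|u\|_p\le3\kappa,\qquad\sup_{h\in K}\Big|\Big\langle\int_Tu^*d\mu-\bar x^*,h\Big\rangle\Big|\le3\kappa.$$

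Consequently

$$\langle u^*,u\rangle=\langle u^*,u-x_0\rangle+\Big\langle\int_Tu^*d\mu,x_0\Big\rangle\le9\kappa^2+3\kappa+2\kappa\|\bar x^*\|.\tag{3.7}$$

Let $\omega(\rho)$ be the supremum of $\int_T\max\{0,-f(t,v(t))\}\,d\mu(t)$ over $\|v\|_1\le\rho$. Lower semicontinuity of $f_t$ at $0$ and dominated convergence show that $\omega(\rho)\to0$ as $\rho\to0$. By (a), $f(t,u(t))\le\langle u^*(t),u(t)\rangle$ a.e. Each of these two functions therefore has integral at most $\langle u^*,u\rangle$, and its negative part has integral at most $\omega(3\kappa)$. Their $L^1$-norms are thus at most $\langle u^*,u\rangle+2\omega(3\kappa)$.

By (3.7), the triple $(u,u^*,x_0)$ satisfies (A) when $\kappa$ is small. Indexing by the pairs $(K,\eta)$ gives the required nets. $\square$

## 4. Subdifferential of integral sum on an arbitrary Banach space

We recall two classical facts.

- The Hahn–Banach theorem holds for maps into an order complete vector lattice, such as the space $L^0$ of classes of real measurable functions. A linear map on a subspace which is majorized there by a convex map $\varphi:X\to L^0$ has a linear extension majorized by $\varphi$ on $X$ [1, Chapter 8].
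- There is a *lifting* $\ell$ of $L^\infty(T,\mathbb R)$ [19]. It assigns to each class a bounded measurable representative, and it is linear, multiplicative and positive at every point of $T$.

**Theorem 4.1.** *Let $X$ be any Banach space, $p\in[1,\infty]$, $f$ a countably normal convex integrand satisfying (1.3), and $\bar x\in\operatorname{dom}I_f$. Then $\bar x^*\in\partial I_f(\bar x)$ if and only if there are nets $(u_i)$ in $L^p(T,X)$, $(u_i^*)$ in $L^q_{w^*}(T,X^*)$ and $(x_i)$ in $X$ satisfying* (a)–(e) *of Theorem 3.1.*

The proof rests on two lemmas, in which $\mathcal E$ and $N$ are as in Definition 2.1.

**Lemma 4.2.** *Every countable set $M\subset X$ lies in a closed separable subspace $Y$ with the following property. For $t\notin N$, $(x,r)\in F(t)$, $y\in Y$ and $\varepsilon>0$, there is $(y',r')\in F(t)$ with*

$$y'\in Y,\qquad r'\le r+\varepsilon,\qquad\|y'-y\|\le\|x-y\|+\varepsilon.$$

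*Proof.* Use the maximum norm on $X\times\mathbb R$. Let $V\subset X\times\mathbb R$ be open and $n\in\mathbb N$. For each $E\in\mathcal E$ contained in some set $F^{-1}(V\cap B(z,2^{-n}))$ with $z\in X\times\mathbb Q$, select one such $z$. The selected points form a countable set $D(V,n)$. By Definition 2.1, if $t\notin N$ and $F(t)$ meets $V$, then $F(t)$ meets $V\cap B(z,2^{-n})$ for some $z\in D(V,n)$.

By countably many enlargements we find a countable $\mathbb Q$-linear subspace $Y_0\supset M$ such that $D(V,n)\subset Y_0\times\mathbb Q$ for every $n$ and every *box*

$$V=B(y_0,\rho)\times\,]a,b[,\qquad y_0\in Y_0,\quad\rho,a,b\in\mathbb Q.$$

Let $Y$ be the closure of $Y_0$.

Suppose that $t\notin N$ and that $F(t)$ meets a box $V$. Fix $n$. Inductively choose $z_j\in Y_0\times\mathbb Q$, $j\ge n$, such that $B(z_n,2^{-n})$ meets $V\cap F(t)$ and $B(z_{j+1},2^{-j-1})$ meets $B(z_j,2^{-j})\cap F(t)$. This is possible because these balls are boxes. The sequence $(z_j)$ is Cauchy. Its limit lies in $F(t)\cap(Y\times\mathbb R)$, within distance $4\cdot2^{-n}$ of $V$.

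To conclude, apply this with $n$ large to a box containing $(x,r)$ for which $\|y_0-y\|<\varepsilon/4$, $\rho<\|x-y_0\|+\varepsilon/4$ and $b<r+\varepsilon/2$. $\square$

**Lemma 4.3.** *Let $Y$ be as in Lemma 4.2. Let $u:T\to Y$ be measurable and $y^*:T\to Y^*$ weak-star measurable, with $y^*(t)\in\partial(f_t|_Y)(u(t))$ a.e. Then there is a weak-star measurable $u^*:T\to X^*$ such that, for a.e. $t$,*

$$u^*(t)|_Y=y^*(t),\qquad\|u^*(t)\|=\|y^*(t)\|,\qquad u^*(t)\in\partial f_t(u(t)).$$

*Proof.* Enlarge $N$ so that the subgradient relation holds off $N$. For $t\notin N$ put

$$k(t)=\|y^*(t)\|,\qquad c(t)=\langle y^*(t),u(t)\rangle-f_t(u(t)),\qquad g_t(x)=\inf_{x'\in X}\big[f_t(x')+k(t)\|x'-x\|\big].$$

Set these functions equal to $0$ on $N$. They are measurable in $t$. For $g_t(x)$ this holds because it is the infimum, over rational $\rho>0$, of $\inf_{B(x,\rho)}f_t+k(t)\rho$.

Let $t\notin N$, $y\in Y$ and $(x,r)\in F(t)$, and take $(y',r')$ from Lemma 4.2. Since $r'\ge\langle y^*(t),y'\rangle-c(t)$, we have

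$$r+k(t)\|x-y\|+(1+k(t))\varepsilon\ge r'+k(t)\|y'-y\|\ge\langle y^*(t),y\rangle-c(t).$$

Hence $\langle y^*(t),\cdot\rangle\le g_t+c(t)$ on $Y$. In particular $g_t$ is finite, convex and $k(t)$-Lipschitz on $X$. The Hahn–Banach theorem in $L^0$ gives a linear map $\Lambda:X\to L^0$ with

$$\Lambda y=\langle y^*(\cdot),y\rangle\quad(y\in Y),\qquad\Lambda x\le g_{(\cdot)}(x)+c\quad(x\in X).\tag{4.1}$$

Applying the inequality to $\pm nx$ and letting $n\to\infty$ gives $|\Lambda x|\le k\|x\|$.

The exceptional null set in (4.1) depends on $x$. We now remove this dependence. Put $\sigma=(1+k+|c|)^{-1}$ and fix a dense sequence $(y_j)$ in $Y$. There is a null set $N'\supset N$ off which $\ell(\varphi)=\varphi$ for each of the countably many bounded functions

$$\sigma,\qquad\sigma k,\qquad\sigma c,\qquad\sigma\langle y^*(\cdot),y_j\rangle\ \ (j\in\mathbb N),\qquad\mathbf 1_E\ \ (E\in\mathcal E).$$

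Put $u^*=0$ on $N'$, and for $t\notin N'$ define

$$\langle u^*(t),x\rangle:=\frac{\ell(\sigma\Lambda x)(t)}{\sigma(t)}.$$

This is linear in $x$ and measurable in $t$. Positivity of $\ell$ gives $\|u^*(t)\|\le k(t)$ off $N'$. There $u^*(t)$ agrees with $y^*(t)$ at every $y_j$, hence on $Y$. So the two norms are equal.

Finally let $t\notin N'$, $(x,r)\in F(t)$ and $\varepsilon>0$. Choose $E\in\mathcal E$ with $t\in E\subset F^{-1}(B(x,\varepsilon)\times\,]r-\varepsilon,r+\varepsilon[)$. For $t'\in E\setminus N$ we have $g_{t'}(x)\le r+\varepsilon+\varepsilon k(t')$. By (4.1),

$$\mathbf 1_E\,\big(\sigma\Lambda x-\sigma c-(r+\varepsilon)\sigma-\varepsilon\sigma k\big)\le0\quad\text{a.e.}$$

Apply $\ell$, evaluate at $t$, and let $\varepsilon\to0$. This gives $\langle u^*(t),x\rangle-r\le c(t)$. Since $c(t)=\langle u^*(t),u(t)\rangle-f_t(u(t))$, we conclude that $u^*(t)\in\partial f_t(u(t))$. $\square$

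*Proof of Theorem 4.1.* Sufficiency was proved in Section 3. Let $\bar x^*\in\partial I_f(\bar x)$, let $M\subset X$ be finite, and let $\eta>0$. Take $Y\supset M\cup\{\bar x\}$ from Lemma 4.2. Then $\bar x^*|_Y\in\partial(I_f|_Y)(\bar x)$.

Assertion (A) in $Y$, with $K=M$, gives an $\eta$-admissible triple $(u,y^*,x)$ for the restricted integrand. Extend $y^*$ to $u^*$ by Lemma 4.3. None of the quantities in (c), (d), (e) changes. So $(u,u^*,x)$ is $\eta$-admissible for $f$, and $|\langle\int_Tu^*d\mu-\bar x^*,h\rangle|\le\eta$ for $h\in M$. It remains to index by the pairs $(M,\eta)$. $\square$

## 5. The weakly compactly generated and reflexive cases

A Banach space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. Examples are the separable spaces, the reflexive spaces, the spaces $c_0(\Gamma)$, and $L^1(\nu)$ for $\sigma$-finite $\nu$. We recall two consequences of the work of Amir and Lindenstrauss [2]; see also [11, 12].

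- A WCG space has an equivalent norm whose dual norm is strictly convex.
- A WCG space $X$ contains a linearly dense set $\Gamma\subset X\setminus\{0\}$ such that $\{\gamma\in\Gamma:|\langle x^*,\gamma\rangle|>\varepsilon\}$ is finite for all $x^*\in X^*$ and $\varepsilon>0$.

We fix such a set $\Gamma$. Each $x^*$ then has countable *support* $\{\gamma\in\Gamma:\langle x^*,\gamma\rangle\ne0\}$. Also, $\Gamma$ is discrete in the norm topology: if $\langle x^*,\gamma\rangle=1$, the neighborhood $\{x^*>1/2\}$ of $\gamma$ contains only finitely many points of $\Gamma$.

**Theorem 5.1.** *Let $X$ be a WCG space, $p\in[1,\infty]$, $f$ a normal convex integrand satisfying (1.3), and $\bar x\in\operatorname{dom}I_f$. Assume that* (S) *holds, or that $f$ is countably normal. Then all the conclusions of Theorem 3.1 hold.*

*If $X$ is reflexive, the nets can be replaced by sequences, with $u_n^*$ in the Bochner space $L^q(T,X^*)$ and*

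$$\Big\|\int_Tu_n^*\,d\mu-\bar x^*\Big\|\to0.$$

Before the proof we establish a lemma and a proposition. The lemma is a variant of known results on point-finite families of null sets (see [13, 21]). We derive it directly from (S).

**Lemma 5.2.** *Assume* (S). *For each $t$ let $S(t)$ be a finite subset of $\Gamma$. Suppose that $S^{-1}(A):=\{t:S(t)\cap A\ne\emptyset\}$ is measurable for every $A\subset\Gamma$. Then some countable subset of $\Gamma$ contains $S(t)$ for a.e. $t$.*

*Proof.* Only countably many of the sets $S^{-1}(\{\gamma\})$ have positive measure. Otherwise infinitely many would have measure at least some $\delta>0$, and some $t$ would belong to infinitely many of them. After removing the corresponding $\gamma$ from every $S(t)$, we may assume that all these sets are null. We must show that $S^{-1}(\Gamma)$ is null. Suppose that it is not.

For a finite partition $\pi$ of $\Gamma$, let $\nu_\pi(t)$ be the number of cells meeting $S(t)$. This function is measurable, increases under refinement, and is at most $\operatorname{card}S(t)$. Choose successively finer partitions $\pi_n$ along which $\int_T\arctan\nu_\pi\,d\mu$ tends to its supremum over all $\pi$. Put $\nu=\lim_n\nu_{\pi_n}$. For any finite partition $\pi$, the limit of $\nu_{\pi_n\vee\pi}$ majorizes $\nu$, and so equals $\nu$ a.e. by maximality. Thus

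$$\nu_{\pi_n\vee\pi}\le\nu\quad\text{a.e., for all }n.\tag{5.1}$$

For each $t$, the sequence $\nu_{\pi_n}(t)$ is eventually constant. Hence there are $n$ and a cell $A\in\pi_n$ such that $T_0:=S^{-1}(A)\cap\{\nu_{\pi_n}=\nu\}$ has positive measure. For $A'\subset A$, (5.1) with $\pi=\{A',\Gamma\setminus A'\}$ shows that $T_0\cap S^{-1}(A')\cap S^{-1}(A\setminus A')$ is null.

Choose $w(t)\in S(t)\cap A$ for $t\in T_0$, and put $w=0$ elsewhere. For $A'\subset A$,

$$T_0\setminus S^{-1}(A\setminus A')\subset w^{-1}(A')\subset T_0\cap S^{-1}(A').$$

The outer sets differ by a null set. By completeness, the inverse image under $w$ of every subset of $X$ is measurable. By (S) and the discreteness of $\Gamma$, the mapping $w$ takes only countably many values off a null set. But each $w^{-1}(\{\gamma\})$ is null. So $T_0$ is null, a contradiction. $\square$

**Proposition 5.3.** *Let $X$ be WCG and $f$ a normal convex integrand. Assume that* (S) *holds, or that $f$ is countably normal. Given $\bar x\in X$ and $\bar x^*\in X^*$, there is a linear projection $P$ of $X$ with separable range such that $\|P\|\le1$, $P\bar x=\bar x$, $\bar x^*\circ P=\bar x^*$ and, for all $t$ outside one null set,*

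$$f(t,Px)\le f(t,x)\quad\text{for all }x\in X.\tag{5.2}$$

*Proof.* Give the WCG space $Z=X\times\mathbb R$ an equivalent norm $|||\cdot|||$ with strictly convex dual norm. Identify $X$ with $X\times\{0\}$. Put $d_t(z)=\operatorname{dist}(z,F(t))$, which is measurable in $t$.

If $d_t(z)>0$, then $\partial d_t(z)$ is a convex subset of the dual unit sphere. It is therefore a singleton $\{\zeta_z(t)\}$, and $\zeta_z(t)$ is the Gâteaux derivative of $d_t$ at $z$. If $d_t(z)=0$, put $\zeta_z(t)=0$. In both cases $\zeta_z(t)\in\partial d_t(z)$.

*Step 1: for each $z$, a countable set $\Gamma_z$ contains the support of $\zeta_z(t)|_X$ for a.e. $t$.* Fix $k\in\mathbb N$ and consider the finite sets

$$S(t)=\{\gamma\in\Gamma:|\langle\zeta_z(t),\gamma\rangle|>1/k\}.$$

When $d_t(z)>0$, convexity and differentiability give $\langle\zeta_z(t),e\rangle=\sup_nn\,[d_t(z)-d_t(z-e/n)]$ for all $e\in Z$. Hence, for every $A\subset\Gamma$,

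$$S^{-1}(A)=\bigcup_{n\in\mathbb N}\ \bigcup_{r\in\mathbb Q,\ r>0}\Big[\Big\{t:d_t(z)>r+\frac1{kn}\Big\}\cap F^{-1}\Big(\bigcup_{e\in A\cup(-A)}B(z-e/n,r)\Big)\Big].\tag{5.3}$$

This set is measurable by normality. Under (S), Lemma 5.2 gives a countable set containing almost every $S(t)$.

Suppose instead that $f$ is countably normal. If $t\notin N$ and $\gamma\in S(t)$, then (5.3) shows that $t\in G\subset S^{-1}(\{\gamma\})$ for a set of the form $G=E\cap\{t':d_{t'}(z)>r'\}$, with $E\in\mathcal E$ and $r'\in\mathbb Q$. There are countably many such sets $G$. Each nonempty one is contained in $S^{-1}(\{\gamma\})$ for only finitely many $\gamma$. So $\bigcup_{t\notin N}S(t)$ is countable.

In either case, taking the union over $k$ completes Step 1.

*Step 2: the projection.* For each $y\in X$ choose $j(y)\in X^*$ with $\|j(y)\|\le1$ and $\langle j(y),y\rangle=\|y\|$. By countably many enlargements we obtain a countable set $A\subset\Gamma$, with rational span $Y_0$, such that:

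- $\bar x$ belongs to the closure $Y$ of $Y_0$, and $A$ contains the support of $\bar x^*$;
- $A$ contains the support of $j(y)$ for every $y\in Y_0$;
- $A\supset\Gamma_z$ for every $z\in Y_0\times\mathbb Q$.

Let $W$ be the closed span of $\Gamma\setminus A$. For $y\in Y_0$ and $v\in W$ we have $\|y\|=\langle j(y),y+v\rangle\le\|y+v\|$. This inequality extends to $y\in Y$. Thus $Y+W$ is a closed direct sum. It is dense, so it equals $X$.

Let $P$ be the projection onto $Y$ along $W$. Then $\|P\|\le1$, and $x^*\circ P=x^*$ for every $x^*$ supported in $A$. In particular $P\bar x=\bar x$ and $\bar x^*\circ P=\bar x^*$.

*Step 3: invariance of the epigraphs.* For all $t$ outside one null set, $\zeta_z(t)$ vanishes on $W$ for every $z\in Y_0\times\mathbb Q$. For such $t$ and $z$, and for $(x,r)\in F(t)$,

$$0=d_t(x,r)\ge d_t(z)+\langle\zeta_z(t),(Px,r)-z\rangle\ge d_t(z)-|||(Px,r)-z|||.$$

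Letting $z\to(Px,r)$ gives $d_t(Px,r)=0$. So $(Px,r)\in F(t)$, which is (5.2). $\square$

*Proof of Theorem 5.1.* Only necessity remains to be proved. Let $\bar x^*\in\partial I_f(\bar x)$, take $P$ from Proposition 5.3, and put $Y=PX$. Let $K\subset X$ be weakly compact and $\eta>0$.

Apply (A) in $Y$ to $\bar x^*|_Y$ and the weakly compact set $PK$. Let $(u,y^*,x)$ be the resulting triple, and put $u^*(t)=y^*(t)\circ P$. This mapping is weak-star measurable, extends $y^*(t)$, and has the same norm. By (5.2), for a.e. $t$ and all $x'\in X$,

$$f_t(x')\ge f_t(Px')\ge f_t(u(t))+\langle y^*(t),Px'-u(t)\rangle=f_t(u(t))+\langle u^*(t),x'-u(t)\rangle.$$

So $(u,u^*,x)$ is $\eta$-admissible for $f$. Since $\bar x^*=\bar x^*\circ P$, for $h\in K$ we have

$$\Big|\Big\langle\int_Tu^*d\mu-\bar x^*,h\Big\rangle\Big|=\Big|\Big\langle\int_Ty^*d\mu-\bar x^*|_Y,Ph\Big\rangle\Big|\le\eta.$$

This proves (A) in $X$.

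If $X$ is reflexive, take for $K$ the closed unit ball and $\eta=1/n$. The space $Y^*$ is then separable and reflexive, so $y^*$ and $u^*$ are strongly measurable. $\square$

## 6. Necessity of the assumptions

The integrands in this section are nonnegative, so (1.3) holds for every $p$. We use the convex function $\varphi(\lambda)=(1-\sqrt\lambda)^2$ on $[0,\infty[$, whose right derivative at $0$ is $-\infty$.

**Proposition 6.1.** *Let $X$ be any Banach space. If* (S) *fails, there is a nonnegative normal convex integrand such that $I_f$ has a subgradient at some point, but no strongly measurable $u$ satisfies $\partial f_t(u(t))\ne\emptyset$ a.e.*

*Proof.* Let $w$ violate (S), and put

$$f(t,x)=\inf\{\varphi(\lambda):0\le\lambda\le1,\ x=\lambda w(t)\}.\tag{6.1}$$

The epigraph $F(t)=\{(\lambda w(t),r):0\le\lambda\le1,\ r\ge\varphi(\lambda)\}$ is closed and convex. For open $U$, the set $F^{-1}(U)$ is the inverse image under $w$ of an open set. So $f$ is normal. The function $I_f$ is proper, convex and, by Fatou's lemma, lsc. Hence it has a subgradient somewhere [4].

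If $\partial f_t(u(t))\ne\emptyset$, then $w(t)$ belongs to the span of $u(t)$. So a strongly measurable $u$ with this property would make $w$ a.e. separably valued. $\square$

Formula (6.1) also shows that joint measurability cannot replace normality. Take Lebesgue measure on $[0,1]$, $X=\ell^2([0,1])$, and $w(t)=e_t$, the unit vectors. Then $f$ is jointly lsc and $\partial I_f(0)=X^*$. Yet, by the argument above, (a) cannot be satisfied.

Next, some geometric assumption is needed when $f$ is merely normal. A space has Corson's *property* (C) [10] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection.

**Proposition 6.2.** *If $X$ fails property* (C), *there are a complete probability space and a nonnegative normal convex integrand such that $\partial I_f(0)=X^*$, but no strongly measurable $u$ satisfies $\partial f_t(u(t))\ne\emptyset$ a.e.*

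*Proof.* Take a family witnessing the failure of (C). Let $T$ be the set of its nonempty countable subfamilies, and let $C_t\ne\emptyset$ be the intersection of the subfamily $t$. Every sequence in $T$ has an upper bound for inclusion. Hence some closed ball meets all the $C_t$. After intersecting with this ball and translating, we may assume that the $C_t$ are bounded and that some $e^*\in X^*$ satisfies $e^*\ge1$ on all of them.

Give measure $1$ to the sets containing a tail $\{t':t'\supset t\}$, and measure $0$ to their complements. This defines a complete probability space. The cones $K_t=\mathbb R_+C_t$ are closed and convex. Their intersection is $\{0\}$: otherwise, for some $x\ne0$, the nonempty compact intervals $\{\lambda\ge0:\lambda x\in C_t\}$ would have a common point, and $\bigcap_tC_t$ would be nonempty.

Put $f(t,x)=\varphi(\langle e^*,x\rangle)$ on $K_t$, and $f(t,x)=+\infty$ elsewhere. The epigraphs decrease with $t$, so each $F^{-1}(U)$ equals $T$ or misses a tail. Thus $f$ is normal. Each $x\ne0$ lies outside $K_t$ on a tail, so $\operatorname{dom}I_f=\{0\}$.

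A strongly measurable $u$ is a.e. equal to a constant $x$, because the measure takes only the values $0$ and $1$. If $x\ne0$, then $x\notin\operatorname{dom}f_t$ a.e. If $x=0$, then $\partial f_t(x)=\emptyset$ for all $t$. $\square$

For example, $\ell^1(\omega_1)$ fails (C), as the sets $\{x\ge0:\sum_\xi x_\xi=1,\ x_\xi=0\text{ for }\xi<\xi_0\}$, $\xi_0<\omega_1$, show. Its density character is $\aleph_1$, so (S) holds. Thus "WCG" cannot be deleted from Theorem 5.1, and "countably normal" cannot be weakened to "normal" in Theorem 4.1. We do not know the exact class of spaces, between the WCG spaces and those with property (C), in which (S) suffices.

Finally, James's theorem shows that nets are needed in every nonreflexive space.

**Proposition 6.3.** *Let $X$ be nonreflexive, and let $T$ be the disjoint union of two sets $T_1,T_2$ of positive measure. There are a nonnegative countably normal convex integrand and $\bar x^*\in\partial I_f(0)$ for which no sequences satisfy* (a), (b) *and* (d).

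*Proof.* Write $X=\mathbb Re_1\oplus\mathbb Re_2\oplus Z$ with $Z$ closed, and $x=\lambda e_1+se_2+z$. The space $Z$ is nonreflexive. By [20], some $\psi\in Z^*$ of norm one does not attain its norm. Put

$$C=\{x:\|z\|\le s,\ \lambda^2\le s\},\qquad D=\{x:\psi(z)=s\}.$$

Then $C\cap D=\{0\}$. Let $f_t$ be the indicator function of $C$ on $T_1$, and that of $D$ on $T_2$. The functional $\bar x^*:x\mapsto\lambda$ belongs to $\partial I_f(0)=X^*$.

Suppose that sequences satisfy (a), (b) and (d). Put $x_n^*=\int_Tu_n^*d\mu$ and $\varepsilon_n=\langle u_n^*,u_n\rangle$. Then $\varepsilon_n\to0$, and $L:=\sup_n\|x_n^*\|$ is finite by uniform boundedness. Choose unit vectors $z_k\in Z$ with $\psi(z_k)\to1$. For $\lambda>0$ put

$$c_k=\lambda e_1+\lambda^2(e_2+z_k)\in C,\qquad d_k=\lambda e_1+\lambda^2(\psi(z_k)e_2+z_k)\in D.$$

By (a), $\langle\int_{T_1}u_n^*d\mu,c_k\rangle+\langle\int_{T_2}u_n^*d\mu,d_k\rangle\le\varepsilon_n$. As $\|c_k-d_k\|\to0$, letting $k\to\infty$ gives

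$$\lambda\langle x_n^*,e_1\rangle\le\varepsilon_n+\lambda^2L(\|e_2\|+1).$$

Letting $n\to\infty$, we obtain $\lambda\le\lambda^2L(\|e_2\|+1)$ for all $\lambda>0$, which is impossible. $\square$

Theorem 5.1 and Propositions 6.1 and 6.3 determine exactly when the sequential formula is valid.

**Corollary 6.4.** *Suppose that $\mathcal T$ contains a set of measure strictly between $0$ and $1$. Let $X$ be a Banach space and $p\in[1,\infty]$. The following are equivalent.*

(i) *For every normal convex integrand satisfying (1.3), every subgradient of $I_f$ is given by sequences satisfying* (a)–(e).

(ii) *Assertion* (i) *holds with norm convergence in* (b).

(iii) *$X$ is reflexive and* (S) *holds.*

*If $\mu$ is a Radon measure,* (iii) *reduces to the reflexivity of $X$.*
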